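# THE COMMUNICATION COST OF RANK SELECTION IN DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distributed low-rank regression method must decide how many singular values to keep. The answer is one integer, yet known methods obtain it by exchanging about as many numbers as the fitted matrix has parameters, or more. We prove that this cost is unavoidable. Suppose there are $p$ predictors, $p$ responses, and rank at most $r\le p^{\alpha}$, for an absolute constant $\alpha>0$. Two workers need $\Omega\{p(1+r/\Delta^2)\}$ bits to find the rank selected from their pooled data with error less than $\Delta$. This bound is attained up to logarithmic factors. Exact selection therefore costs order $rp$ bits, while selection to within $\sqrt r$ costs order $p$. The lower bound covers every randomized protocol with any number of rounds, and it holds with an orthonormal pooled design and a constant singular-value gap. The same bound applies to counting the large eigenvalues of a sum of two matrices. The proof shows that the probability of a short transcript is approximately log-convex in the rank.

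## 1 INTRODUCTION

A rank-$r$ coefficient matrix for $p$ predictors and $p$ responses has $r(2p-r)$ free parameters. Its rank can be written with about $\log_2 r$ bits. On pooled data, the rank is selected by counting the singular values of the least-squares fit above a threshold (Bunea et al., 2011). When the observations are divided among workers, one might hope to obtain this count much more cheaply than the fit.

Anonymous (2026) studies workers with fewer observations than predictors. That method exchanges full gradient matrices and certifies the selected rank from an observed singular-value gap. Its communication analysis compares gradients with sufficient statistics and counts the queries needed to recover a Gram matrix. It does not address how much communication the rank itself requires.

The closest result is due to Zhang et al. (2015), who count the eigenvalues of a distributed sum above a threshold. They prove that deterministic protocols need $\Omega(rp)$ bits. Their randomized protocol uses polynomial filtering and trace estimation (Hutchinson, 1989), and reaches error of order $\sqrt r$ with nearly linear communication. Their randomized lower bound is at most linear in $p$, which leaves the cost of higher accuracy open.

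Other lower bounds concern different models. Results for trace estimation and regression restrict the algorithm to matrix-vector queries (Meyer et al., 2021; Braverman et al., 2020). Results for unrestricted messages treat algebraic rank over finite fields (Sun & Wang, 2012; Sherstov & Storozhenko, 2024) or over the integers (Wang, 2026), without a constant spectral gap. We know of no superlinear randomized two-party lower bound for rank under such a gap.

Here we determine the randomized cost, up to logarithmic factors, for ranks up to a fixed power of the dimension.

First, we prove that error less than $\Delta$ requires $\Omega\{p(1+r/\Delta^2)\}$ bits. Neither nonlinear compression nor additional rounds can remove the factor $r$ from exact selection.

Second, we obtain the same bound for the problem of Zhang et al. (2015). It also holds in a Gaussian reduced-rank model whose predictors and responses are stored separately.

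Third, we prove the inequality behind these results. For Gaussian matrices with $j$ hidden correlated directions, no large product event can be likely at $j=r$ and unlikely at both $j=r-\Delta$ and $j=r+\Delta$.

Section 2 defines the problem and Section 3 the hard distributions. Section 4 states the results, and Section 5 describes their limits. All proofs are in Appendix S1.

## 2 DISTRIBUTED RANK SELECTION

Worker $s\in\{1,2\}$ holds predictors $X_s\in\mathbb R^{n_s\times p}$ and responses $Y_s\in\mathbb R^{n_s\times p}$. With $N=n_1+n_2$, let

$$\widehat\Sigma=\frac1N\sum_sX_s^\top X_s,\qquad \widehat Z=\frac1N\sum_sX_s^\top Y_s .$$

For a known threshold $\lambda>0$, the rank selection criterion of Bunea et al. (2011) returns

$$\widehat r=\#\{i:\sigma_i(\widehat\Sigma^{-1/2}\widehat Z)>\lambda\}.$$

We restrict attention to well-conditioned data with a clear gap. Fix $\kappa\ge2$ and $0<g<1$.

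**Condition 1.** *The data satisfy $\kappa^{-1}I\preceq\widehat\Sigma\preceq I$, $\|X_s^\top Y_s\|_{\rm op}\le\kappa N\lambda$, and $\widehat r\le r$. No singular value of $\widehat\Sigma^{-1/2}\widehat Z$ lies in $[(1-g)\lambda,(1+g)\lambda]$.*

A protocol may use shared randomness, unlimited local computation, and any number of rounds. Each message is a measurable function of the sender's data, the randomness, and earlier messages. The last message is the answer. Let $\mathcal C(p,r,\Delta)$ be the least worst-case number of bits needed to return an integer at distance less than $\Delta$ from $\widehat r$, with probability at least $2/3$, on all data satisfying Condition 1. Exact selection is the case $\Delta=1$.

We write $\gamma$ for standard Gaussian measure in any dimension, ${\rm KL}$ for relative entropy, and $W_2$ for quadratic Wasserstein distance. Function norms $\|\cdot\|_s$ refer to $\gamma$ unless another measure is shown. An $a$-frame is a matrix with $a$ orthonormal columns. The letters $c,C$ denote positive absolute constants.

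## 3 GAUSSIAN PAIRS WITH HIDDEN RANK

### 3.1 The distributions

Let $K$ be a sufficiently large absolute constant. In this section and in Appendices S1.1–S1.6, the constants $c,C,C_0,C_1$ do not depend on $K$. For an integer $k$, set

$$\rho=K^{-2},\qquad n=\lceil C_0k/\rho^2\rceil,\qquad L=Kk .$$

Draw independent uniform $j$-frames $U,V$ in $\mathbb R^k$ and let $T=UV^\top$. Given $T$, let $X,Y\in\mathbb R^{n\times k}$ be such that $[X\;Y]$ has independent centered Gaussian rows with covariance

$$\begin{pmatrix}I&\rho T\\ \rho T^\top&I\end{pmatrix}.\tag{1}$$

Let $P_j$ be the resulting law of $(X,Y)$. We use the same notation when the two matrices have different numbers of columns.

Each matrix alone is standard Gaussian. Together they reveal $j$, because (1) has $j$ eigenvalues equal to $1+\rho$ and no others above one. For $C_0$ large, the sample covariance is within $\rho/8$ of (1) in operator norm with probability at least $1-2e^{-k}$ (Vershynin, 2018, Section 4.7).

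### 3.2 Spread sets

Call $\mathcal A\subset\mathbb R^{n\times k}$ *bounded* if $\|X\|_{\rm op}\le3\sqrt n$ on $\mathcal A$. Call a set of positive measure *$L$-spread* if, for every $a\ge1$ and every $a$-frame $w$,

$$\gamma(\mathcal A\mid Xw)\le e^{La}\gamma(\mathcal A)\quad\text{almost surely}.$$

Membership in a spread set gives at most $L$ nats of information per direction. This is a rotation-invariant form of the blockwise density of Göös et al. (2016).

## 4 THEORETICAL RESULTS

### 4.1 Accuracy and communication

The main theorem gives the cost at each level of accuracy.

**Theorem 1.** *There are absolute constants $\alpha,g_0,c>0$ with the following property. Let $\kappa\ge2$ and $0<g\le g_0$. For all sufficiently large $p$ and all integers $r\le p^\alpha$ and $1\le\Delta\le r/10$,*

$$c\,p\Big(1+\frac r{\Delta^2}\Big)\le\mathcal C(p,r,\Delta)\le C_{\kappa,g}\,p\Big(1+\frac r{\Delta^2}\Big)\log^3p .$$

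*The lower bound holds for fixed, publicly known designs with $\widehat\Sigma=I$ and $n_1,n_2<p$.*

At $\Delta=1$, Theorem 1 requires a number of bits proportional to the number of fitted parameters. The upper bound is the method of Zhang et al. (2015), with gradient steps to apply $\widehat\Sigma^{-1}$. The lower bound is the new part.

**Corollary 1.** *There are absolute constants $0<c_2<c_1<1$ for which the lower bound of Theorem 1 holds for the following problem. Two parties hold positive-semidefinite $p\times p$ matrices with $A_1+A_2\preceq I$. The sum has no eigenvalue in $[c_2,c_1]$ and at most $r$ above $c_1$. They must count the latter with error less than $\Delta$.*

Corollary 1 shows that exact counting requires $\Omega(p^{1+\alpha})$ bits when the rank is unrestricted. The next result concerns the true rank in a statistical model.

**Corollary 2.** *Let $Y=XB^\star+E$ have $n$ observations, $k$ standard Gaussian predictors, and $k$ responses. Suppose $B^\star$ has rank at most $r\le k^\alpha$ and all its nonzero singular values equal $\rho$. Let the error rows be independent $N(0,I-B^{\star\top}B^\star)$, independent of $X$. If one party holds $X$ and the other holds $Y$, then estimating ${\rm rank}(B^\star)$ with error less than an integer $\Delta\le r/10$, with probability $2/3$ for every such $B^\star$, requires $ck(1+r/\Delta^2)$ bits.*

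In Corollary 2, thresholding the singular values of $X^\top Y/n$ at $\rho/2$ recovers the rank with probability $1-2e^{-k}$. The obstacle is therefore communication alone.

The restriction to a narrow constant gap cannot be dropped from Corollary 1.

**Proposition 1.** *Suppose $A_1,A_2\succeq0$, and $A_1+A_2\preceq\kappa I$ has at most $r$ eigenvalues above $1$ and none in $(1,4)$. Then $O_\kappa\{r^2\log(2r)\}$ bits suffice to count them exactly, in every dimension.*

### 4.2 An inequality for neighboring ranks

The inputs that produce a given transcript form a rectangle $\mathcal A\times\mathcal B$. The lower bounds follow from a property of rectangles. In this subsection, $k$ is sufficiently large and $r\le k^{\alpha_0}$ for a small absolute constant $\alpha_0>0$.

**Theorem 2.** *Let $1\le\Delta\le r/2$ be an integer and $d_0=\max\{1/2,\ r/(4\Delta^2)\}$. Every rectangle $\mathcal R$ with bounded sides satisfies*

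$$P_r(\mathcal R)\le9\sqrt{P_{r-\Delta}(\mathcal R)P_{r+\Delta}(\mathcal R)}+e^{-Ld_0/8}.$$

The three laws in Theorem 2 are nearly mutually singular, so the inequality fails for general events. Comparing one law with two neighbors follows the gap-Hamming argument of Chakrabarti & Regev (2012). There, as in Hadar et al. (2019), the parameter is the size of a correlation in known coordinates. Here it is the number of strong correlations in unknown directions.

The central case is a spread rectangle.

**Proposition 2.** *Let $\mathcal A,\mathcal B$ be bounded and $L$-spread, each with between $k/2$ and $k$ columns. Suppose $\gamma(\mathcal A)\gamma(\mathcal B)\ge e^{-Lr}$. There is a finitely supported positive measure $\pi$ on $(0,\infty)$ such that*

$$\frac34\int t^j\,d\pi(t)\le P_j(\mathcal A\times\mathcal B)\le\frac54\int t^j\,d\pi(t),\qquad0\le j\le2r .$$

Proposition 2 holds because noisy random columns from a spread set behave like a mixture of independent Gaussian vectors. Finite de Finetti theorems (Diaconis et al., 1992) give such approximations in total variation. We need relative error, since the other side of the rectangle can emphasize an exponentially rare region.

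A general rectangle is reduced to spread ones by revealing the directions in which it is concentrated. Each revealed direction uses up order $k$ bits of the communication budget and changes the log-convexity constant by a factor $e^{O(\Delta^2/r)}$. This balance produces the rate $kr/\Delta^2$.

## 5 DISCUSSION

A constant singular-value gap makes the pooled rank stable, but it does not make the rank cheap to compute. In the stated range, random trace estimation is optimal up to logarithmic factors.

Three limitations remain. The exponent $\alpha$ is small and has not been optimized; we do not prove the quadratic lower bound suggested for $r$ proportional to $p$. The upper and lower bounds differ by $\log^3p$. Finally, Theorem 1 concerns computing the pooled criterion on all data satisfying Condition 1. Corollary 2 gives a statistical bound when predictors and responses are separated, but we do not prove one for row-partitioned data with an exactly low-rank coefficient and independent errors.

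## REFERENCES

Anonymous. Stabilized spectral proximal updates for distributed low-rank regression. Submission to ICLR 2027, 2026.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

F. Bunea, Y. She, and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39, 2011.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41, 2012.

P. Diaconis, M. L. Eaton, and S. L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 19, 1992.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

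M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 18, 1989.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

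X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wang. Communication complexity of integer matrix singularity. arXiv:2610.33521, 2026.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Distributed estimation of generalized matrix rank: Efficient algorithms and lower bounds. *ICML*, 2015.

## S1 PROOFS

We first prove Proposition 2. Lemma 1 divides a spread set into pieces with nearly fixed second moments. On each piece, Lemma 2 controls the high-degree Hermite coefficients and Lemma 3 the low-degree ones. An induction then gives Theorem 2.

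### S1.1 Conventions and standard inequalities

Let $1\le j\le2r$. The symbol $\chi$ denotes a number between $1$ and $C_Kr^C$, where $C_K$ may depend on $K$. Its value may change between occurrences. Only finitely many occur, so for small $\alpha_0$ and large $k$ each is at most $k^{1/1000}$. In S1.2–S1.4 we write $k$ for the number of columns. Allowing any number in $[k/2,k]$ changes only constants.

We use the following results.

**(G1)** (Nelson, 1973.) For jointly Gaussian $X,Y$ with standard marginals and cross-covariance of norm at most $\rho$,
$$\Pr(X\in\mathcal A,Y\in\mathcal B)\le\{\gamma(\mathcal A)\gamma(\mathcal B)\}^{1/(1+\rho)}.$$
A polynomial $h$ of Hermite degree $a$ satisfies $\|h\|_s\le(s-1)^{a/2}\|h\|_2$ for $s\ge2$.

**(G2)** (Vershynin, 2018.) A standard Gaussian point is farther than $s$ from a set of measure at least $1/2$ with probability at most $e^{-s^2/2}$. For standard Gaussian $G\in\mathbb R^{n\times k}$ and symmetric $\Theta$ with $\|\Theta\|_F\le1$,
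$$\Pr(\|G\|_{\rm op}>3\sqrt n)\le e^{-n/2},\qquad\Pr(|\langle\Theta,GG^\top/k-I\rangle|\ge s)\le2e^{-ck\min(s,s^2)}.$$

**(G3)** (Talagrand, 1996.) We have $W_2^2(\nu,\gamma)\le2\,{\rm KL}(\nu\|\gamma)$. Apply this successively to the conditional laws of the columns of a random matrix. This gives one coupling with $\gamma$ in which, for every $a$, the expected squared error in the first $a$ columns is at most twice their relative entropy.

We write $\Gamma$ for a $k\times j$ matrix with independent $N(0,1/k)$ entries. In its polar decomposition $\Gamma=UH$, the uniform frame $U$ is independent of $H$. Because $j=o(k)$, we have $\Pr(H\succeq I/2)\ge1/2$ and $\mathbb EH=\theta I$ with $\theta\ge1/2$.

For a set $\mathcal A$, let $X$ have law $\mu=\gamma(\cdot\mid\mathcal A)$. Let $U$ be an independent uniform $j$-frame and $\zeta$ an independent standard Gaussian matrix. We denote by $F_\sigma$ the density, with respect to $\gamma$, of

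$$\sigma XU+\sqrt{1-\sigma^2}\,\zeta .$$

### S1.2 Pieces with stable second moments

Put $\varepsilon=k^{-0.1}$. Call a set *admissible* if it is bounded, $2L$-spread, and of measure at least $e^{-2Lr}$. Call it *regular* if, in addition, $\Sigma=\mathbb E_\mu XX^\top/k$ satisfies

$$\|\Sigma\|_{\rm op}\le CK,\qquad\|\Sigma-I\|_F\le\chi,\qquad\mu\{|\langle\Theta,XX^\top/k-\Sigma\rangle|>3\varepsilon\}\le2e^{-k^{0.7}}\tag{2}$$

for every real symmetric $\Theta$ with $\|\Theta\|_F\le1$. Girish et al. (2023) also refine rectangles to control moments.

**Lemma 1.** *A bounded $L$-spread set of measure at least $e^{-Lr}$ is a finite disjoint union of regular sets and a remainder of relative measure at most $e^{-k}$.*

*Proof.* We extract one regular set from any subset $\mathcal S_0$ of relative measure above $e^{-k}$, and then repeat.

*Step 1: Successive cuts.* Write $D=XX^\top/k-I$ and start with $\Xi_0=0$. Suppose some symmetric $\Theta$ with $\|\Theta\|_F=1$ gives the event $\{\langle\Theta,D-\Xi_i\rangle>\varepsilon\}$ relative measure above $e^{-k^{0.7}}$ in $\mathcal S_i$. Intersect $\mathcal S_i$ with this event to obtain $\mathcal S_{i+1}$, and set $\Xi_{i+1}=\Xi_i+\varepsilon\Theta$.

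Each cut lowers $\|D-\Xi_i\|_F^2$ by at least $\varepsilon^2$ at every retained point. Hence, on $\mathcal S_i$ with $i\ge1$,

$$\Big\langle D,\frac{\Xi_i}{\|\Xi_i\|_F}\Big\rangle\ge\frac{\|\Xi_i\|_F^2+i\varepsilon^2}{2\|\Xi_i\|_F}\ge\max\{\|\Xi_i\|_F/2,\ \varepsilon\sqrt i\}.$$

For $i\le k^{0.3}$ we have $\gamma(\mathcal S_i)\ge e^{-Lr-2k}$, so (G2) bounds the right side by $\chi$. The cuts therefore stop at some $i\le\chi^2k^{0.2}<k^{0.3}$.

*Step 2: Properties of the final set.* Its relative measure is at least $e^{-2k}$, so it is admissible. On it, $\|D-\Xi_i\|_F\le k$. The stopping rule then gives $\|\mathbb ED-\Xi_i\|_F\le2\varepsilon$, and the last two parts of (2) follow.

For unit vectors $u,e$, spreadness gives $\mu(e^\top Xu>s)\le e^{2L-s^2/2}$. A union bound over a $1/2$-net of at most $5^k$ vectors $u$ yields $\mathbb E\|X^\top e\|_2^2\le CL$. This proves the first part of (2). □

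### S1.3 A fourth-moment bound

The next lemma is where the constant ratio $L/k$ matters.

**Lemma 2.** *For an admissible set and $\sigma^2\le4\rho$, we have $\|F_\sigma\|_4\le e^{\chi\sqrt k}$.*

*Proof.* Let $\nu$ be any law of $(X,U)$ with finite relative entropy $\ell$ with respect to $\mu\otimes{\rm uniform}$. We show that

$$W_2^2\{{\rm law}_\nu(XU),\gamma\}\le CK\ell+\chi\sqrt k,\tag{3}$$

and then apply duality. Step 1 uses repeated conditioning, in the manner of Raghavendra & Tan (2012).

*Step 1: Removing a small subspace.* Let $J=\lceil\sqrt k\rceil$. Draw $X$ from its marginal under $\nu$, and draw $U_1,\dots,U_J$ independently from $\nu(\cdot\mid X)$. Let $\Pi_i$ project onto the span of $U_1,\dots,U_{i-1}$, and let $W_i$ be the polar frame of $(I-\Pi_i)U_i$.

The joint law has relative entropy at most $2Lr+J\ell$ with respect to $\gamma\otimes{\rm uniform}^{\otimes J}$. Under that reference law, $XW_i$ is standard Gaussian given

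$$\mathcal H_i=(U_1,\dots,U_i,XW_1,\dots,XW_{i-1}).$$

By the chain rule, some $i$ satisfies

$$\mathbb E\,{\rm KL}\{{\rm law}(XW_i\mid\mathcal H_i)\,\|\,\gamma\}\le\ell+2Lr/J.\tag{4}$$

Fix this $i$ and omit it from the notation. A singular value decomposition of $\Pi U$ gives

$$U=QsO+WR,\qquad R=(I-O^\top s^2O)^{1/2}.$$

Here $Q$ is a frame in the range of $\Pi$, the matrix $O$ is orthogonal, and $s={\rm diag}(s_1,\dots,s_j)$ is decreasing with entries in $[0,1]$. The first term is absent if $i=1$. The matrices $XQ,s,O$ are determined by $\mathcal H$.

For a fixed $\Pi$ and a uniform frame $U^0$, Jensen's inequality gives

$$\mathbb E\exp(k\|\Pi U^0\|_F^2/16)\le\mathbb E\exp(k\|\Pi\Gamma\|_F^2/4)\le2^{Jj^2/2}.$$

The variational formula for relative entropy, applied given $X$ and the earlier frames, yields

$$k\,\mathbb E\|s\|_F^2\le16(\ell+Jj^2).\tag{5}$$

Partition the possible pairs $(s,O)$ into $k^{Cj^2}$ cells on which $s,O,R$ vary by at most $1/k$ in Frobenius norm. Let $\omega$ be the cell, and replace $(s,O,R)$ by a fixed representative of it. This changes $XU$ by at most one in Frobenius norm and changes only the constant in (5). The quantity $\ell_\omega={\rm KL}\{{\rm law}(X\mid\omega)\|\mu\}$ satisfies

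$$\mathbb E\ell_\omega\le\ell+Cj^2\log k.\tag{6}$$

*Step 2: Coupling inside the subspace.* Condition on $\omega$. Let $\eta^2=k/n$, and apply Gram–Schmidt to $Q+\eta\Gamma$, with independent $\Gamma$, to obtain a frame $\widetilde Q$. Each column of $\widetilde Q-Q$ has norm at most $C\eta\|\Gamma\|_{\rm op}$. Boundedness gives

$$\mathbb E\|X(\widetilde Q-Q)s\|_F^2\le Ck\|s\|_F^2 .$$

By the Gaussian channel capacity bound, the first $a$ columns $\widetilde Q_{\le a}$ have mutual information with $X$ at most $(ak/2)\log(1+n/k)$. This is at most $La$ for large $K$.

Conditioning on these columns, and using convexity, data processing, and spreadness, gives

$${\rm KL}\{{\rm law}(X\widetilde Q_{\le a})\,\|\,\gamma\}\le\mathbb E\,{\rm KL}\{{\rm law}(X\mid\widetilde Q_{\le a})\,\|\,\mu\}+2La\le\ell_\omega+3La .$$

Apply (G3) and sum by parts against the decreasing weights $s_a^2$. We obtain a coupling with a standard Gaussian $G$ such that

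$$\mathbb E\{\|(XQ-G)s\|_F^2\mid\omega\}\le C(\ell_\omega+L\|s\|_F^2).\tag{7}$$

*Step 3: Combining the couplings.* Generate $G$ from $(\omega,XQ)$ using fresh randomness. It is independent of $\omega$, and it leaves the conditional law of $XW$ given $\mathcal H$ unchanged.

By (4) and (G3), couple $XW$ with a standard Gaussian $G'$ independent of $(\mathcal H,G)$, at expected squared cost at most $2\ell+4Lr/J$. The matrix $GsO+G'R$ is standard Gaussian. Equations (5)–(7) now give (3).

*Step 4: Duality.* Write $\mathsf Th(x)=\mathbb Eh(\sigma x+\sqrt{1-\sigma^2}\zeta)$ for bounded positive $h$. Hölder's inequality applied to a Gaussian shift gives the Harnack inequality (Wang, 1997)

$$\mathsf Th(x)\le\{\mathsf T(h^{4/3})(y)\}^{3/4}\exp(2\sigma^2\|x-y\|_F^2).$$

Choose $\nu$ with density proportional to $\mathsf Th(XU)$. Use the coupling in (3) and Jensen's inequality to obtain

$$\log\int hF_\sigma\,d\gamma=\mathbb E_\nu\log\mathsf Th(XU)-\ell\le\log\|h\|_{4/3}+(2CK\sigma^2-1)\ell+\chi\sqrt k .$$

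The coefficient of $\ell$ is negative because $\sigma^2\le4K^{-2}$. Taking the supremum over $h$ proves the lemma. □

### S1.4 Low-degree coefficients

Fix a regular set. Let $G$ be an independent standard Gaussian $n\times k$ matrix, and put

$$M=X+\mathrm i\Sigma^{1/2}G,\qquad\Omega=MM^\top/k .$$

Transposes and tensor pairings involve no complex conjugation. Tensor norms are Hilbert–Schmidt norms.

**Lemma 3.** *For $1\le d\le k^{0.6}$,*

$$\frac{\|\mathbb E(MU)^{\otimes2d}\|}{\sqrt{(2d)!}}\le(\chi k^{-1/500})^d .$$

*Proof.* We first test the moment tensor against powers of a single matrix. We then bound its norm by the isoperimetric method for Gaussian polynomials (Ledoux & Talagrand, 1991).

*Step 1: Reduction to a Gram tensor.* Write $\widetilde\Theta=\Theta\otimes I_j$ for any $n\times n$ matrix $\Theta$. Let

$$B={\rm Sym}\,\mathbb E\widetilde\Omega^{\otimes d},$$

where all $2d$ indices are symmetrized. This tensor is real, by the symmetry $G\mapsto-G$.

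Wick's formula gives $\mathbb E(M\Gamma)^{\otimes2d}=(2d-1)!!\,B$. Also $\Gamma=UH$, with $\mathbb EH^{\otimes2d}\succeq4^{-d}I/2$. Since $(2d-1)!!\le\sqrt{(2d)!}$, the quantity in the lemma is at most $2\cdot4^d\|B\|$.

Call an event *negligible* if its probability is at most $e^{-k^{0.7}/2}$. We have $\mathbb E\|\widetilde\Omega\|_F^{2d}\le k^{Cd}$ and $d\le k^{0.6}$. By Cauchy–Schwarz, a bounded number of negligible events contributes at most $k^{-d}$ to $\mathbb E\|\widetilde\Omega\|_F^d$.

*Step 2: Two properties of $\Omega$.* Expand

$$\Omega=\Big(\frac{XX^\top}k-\Sigma\Big)-\Sigma^{1/2}\Big(\frac{GG^\top}k-I\Big)\Sigma^{1/2}+\frac{\mathrm i}k\big(XG^\top\Sigma^{1/2}+\Sigma^{1/2}GX^\top\big).$$

Equation (2), (G2), and a Gaussian tail bound for the last term show that

$$\Pr(|\langle\Theta,\Omega\rangle|>4\varepsilon)\le3e^{-k^{0.7}}\tag{8}$$

for real symmetric $\Theta$ with $\|\Theta\|_F\le1$.

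Next, give complex $n\times k$ matrices independent standard Gaussian real and imaginary parts. Let $\mathcal G$ be a closed set of measure at least $1/2$ on which $\|Z\|_{\rm op}\le6\sqrt n$. Write $\Omega_Z=ZZ^\top/k$.

The density of $X+\mathrm iG$ is at most $e^{2Lr}$. By (G2), outside a negligible event it lies within Frobenius distance $\chi\sqrt k$ of some $Z\in\mathcal G$, and $\|G\|_{\rm op}\le3\sqrt n$. Then $\|(\Sigma^{1/2}-I)G\|_F\le\chi\sqrt k$ as well. Consequently,

$$\Omega=\Omega_Z+D,\qquad\|D\|_F\le\chi,\qquad\|\Omega\|_{\rm op}+\|\Omega_Z\|_{\rm op}\le\chi.\tag{9}$$

*Step 3: Testing against one matrix.* Fix a complex symmetric $\Theta$ with $\|\Theta\|_F\le1$, and let $\tau=\varepsilon^{1/3}$. Take the real and imaginary parts of the right singular vectors with singular value above $\tau$. The real projection $\Pi$ onto their span has rank at most $2\tau^{-2}$, and

$$\|\Theta(I-\Pi)\|_{\rm op}=\|(I-\Pi)\Theta\|_{\rm op}\le\tau .$$

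Apply (8) entrywise in an orthonormal basis of this span. Outside a negligible event, $\|\Pi\Omega\Pi\|_F\le8\tau$ and $|{\rm tr}(\Omega\Theta)|\le8\varepsilon$. Thus

$$\|\Theta\Omega\Theta\|_F\le\|\Pi\Omega\Pi\|_F+2\tau\|\Omega\|_{\rm op}\le\chi\tau.\tag{10}$$

Grouping factors in pairs gives $|{\rm tr}\{(\Omega\Theta)^a\}|\le\chi^a\tau^{a/3}$ for every $a\ge3$.

For $a=2$, Wick's formula for a complex Gaussian $Z$ gives

$$\mathbb E\|\Pi\Omega_Z\Pi\|_F^2\le C\tau^{-4}/k,\qquad\mathbb E|{\rm tr}\{(\Omega_Z\Theta)^2\}|^2\le C/k^2 .$$

The second expression is the second moment of a homogeneous quartic in $Z$ whose coefficient tensor has norm at most $1/k$. We may therefore choose $\mathcal G$ on which both $\|\Pi\Omega_Z\Pi\|_F$ and $|{\rm tr}\{(\Omega_Z\Theta)^2\}|$ are at most $\tau$. Then (10) also holds for $\Omega_Z$, and (9) gives

$$|{\rm tr}\{(\Omega\Theta)^2\}|\le\tau+|{\rm tr}\{D\Theta(\Omega+\Omega_Z)\Theta\}|\le\chi\tau .$$

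Thus, outside negligible events, $|{\rm tr}\{(\Omega\Theta)^a\}|\le(\chi k^{-1/100})^a$ for all $a\ge1$.

The pairing of ${\rm Sym}\,\widetilde\Omega^{\otimes d}$ with $\widetilde\Theta^{\otimes d}$ is an average over perfect matchings. Each term is a product of factors $j\,{\rm tr}\{(\Omega\Theta)^a\}$ whose exponents sum to $d$. Hence, for every complex symmetric $\Theta$,

$$|\langle B,\widetilde\Theta^{\otimes d}\rangle|\le(\chi k^{-1/100}\|\Theta\|_F)^d.\tag{11}$$

*Step 4: Gaussian contractions.* Let $A$ be a real symmetric tensor of order $2b$ on $\mathbb R^{nj}$, with $1\le b\le d$. Then

$$\langle A,\widetilde\Omega_Z^{\otimes b}\rangle=\mathbb E_\Gamma\langle A,(Z\Gamma)^{\otimes2b}\rangle/(2b-1)!! .$$

Introduce an independent copy $\Gamma'$ and apply Wick's formula to a complex Gaussian $Z$. This gives

$$\mathbb E|\langle A,\widetilde\Omega_Z^{\otimes b}\rangle|^2\le\frac{4^b(2b)!}{\{(2b-1)!!\}^2}\|A\|^2\,\mathbb E\|\Gamma^\top\Gamma'\|_F^{2b}\le(Cj^2b/k)^b\|A\|^2 .$$

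The last step uses the bound $C\sqrt{b/k}$ on the $L^{2b}$ norm of each entry of $\Gamma^\top\Gamma'$.

Apply this inequality to the slices of $B$ and use Markov's inequality. We can choose a new set $\mathcal G$ on which all partial contractions satisfy

$$\|B[\widetilde\Omega_Z^{\otimes b}]\|\le\chi^dk^{-b/5}\|B\|,\qquad0\le b\le d.\tag{12}$$

*Step 5: Comparing two coefficient bounds.* Use (9) with this set, and expand

$$\langle B,(\widetilde D+s\widetilde\Omega_Z)^{\otimes d}\rangle=\sum_{b=0}^dq_bs^b .$$

Equation (12) gives $|q_b|\le\chi^dk^{-b/5}\|B\|$. Since $\|\Omega_Z\|_F\le\chi\sqrt k$, equation (11) and Cauchy's estimate on $|s|=k^{-1/2}$ give $|q_b|\le\chi^dk^{b/2-d/100}$.

Use the first bound for $b\ge d/100$ and the second otherwise. Setting $s=1$ and taking expectations yields

$$\|B\|^2=\mathbb E\langle B,\widetilde\Omega^{\otimes d}\rangle\le\chi^d\big(k^{-d/500}\|B\|+k^{-d/200}\big).$$

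Solving this quadratic inequality proves the lemma. □

### S1.5 Proof of Proposition 2

*Proof.* We approximate the noisy columns on each regular piece by a Gaussian law, and then sum over pieces.

*Step 1: An inner-product formula.* Put $\sigma=\sqrt\rho$. Under $P_j$, the matrices $XU$ and $YV$ can be generated independently from one standard Gaussian matrix, each with correlation $\sigma$. Reversibility of the Gaussian noise operator gives

$$\frac{P_j(\mathcal A\times\mathcal B)}{\gamma(\mathcal A)\gamma(\mathcal B)}=\int F_\sigma F'_\sigma\,d\gamma,\tag{13}$$

where primes refer to $\mathcal B$. Assume first that both sets are regular.

*Step 2: Expansion around a Gaussian law.* Let $\varphi_\sigma$ be the density with respect to $\gamma$ of $j$ independent $N(0,S_\sigma)$ columns, where

$$S_\sigma=I+\sigma^2(\Sigma-I).$$

By (2), both $S_\sigma$ and $S_{2\sigma}$ differ from $I$ by at most $1/100$ in operator norm and $\chi$ in Frobenius norm. Gaussian integration gives

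$$\int\varphi_\sigma^s\,d\gamma+\int\varphi_{2\sigma}^s\,d\gamma\le e^\chi,\qquad|s|\le8.\tag{14}$$

The Hermite tensor of degree $a$ at $x$ equals $\mathbb E(x+\mathrm i\zeta)^{\otimes a}$. Therefore the degree-$a$ component of $F_\sigma/\varphi_\sigma$ in $L^2(\varphi_\sigma\gamma)$ has norm

$$\|\mathbb E(\sigma S_\sigma^{-1/2}MU)^{\otimes a}\|/\sqrt{a!}.\tag{15}$$

This vanishes for odd $a$. It is at most $0.6^a$ times its value with $2\sigma$ in place of $\sigma$. By Lemma 2 and (14), the latter value is at most

$$\Big(\int F_{2\sigma}^2/\varphi_{2\sigma}\,d\gamma\Big)^{1/2}\le e^{\chi\sqrt k}.$$

Omit the subscript $\sigma$ and write $F=\varphi(1+h_1+h_2)$, where $h_1$ contains the degrees from $2$ to $2k^{0.6}$. Lemma 3, (15), and (G1) give, for $2\le s\le\chi$,

$$\|h_1\|_{L^{2s}(\varphi\gamma)}\le\sum_{d\ge1}(\chi k^{-1/500})^d=o(1),\qquad\|h_2\|_{L^2(\varphi\gamma)}\le e^{-ck^{0.6}}.\tag{16}$$

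*Step 3: Relative error.* We have $\int\varphi\varphi'\,d\gamma=t^j$, where $t>0$ depends on $\Sigma,\Sigma'$ but not on $j$. Equation (14) and Jensen's inequality give $t^j\ge e^{-\chi}$.

Let $\nu=t^{-j}\varphi\varphi'\gamma$. Its density with respect to $\varphi\gamma$ has $L^2(\varphi\gamma)$ norm at most $e^s$ for some $2\le s\le\chi$. Hence

$$\|h_1\|_{L^2(\nu)}\le\|h_1\|_{L^s(\nu)}\le e\,\|h_1\|_{L^{2s}(\varphi\gamma)}=o(1).$$

The same holds for $h_1'$. Now write

$$FF'=\varphi\varphi'(1+h_1)(1+h_1')+\varphi h_2F'+\varphi(1+h_1)\varphi'h_2'.$$

The first term integrates to $t^j\{1+o(1)\}$. By Hölder's inequality, Lemma 2, (14), and (16), the other two have absolute integrals at most $e^{-ck^{0.6}+\chi\sqrt k}=o(t^j)$. Thus (13) equals $t^j\{1+o(1)\}$, uniformly over regular pairs and $j\le2r$.

*Step 4: Summing the pieces.* Apply Lemma 1 to the original sets. The contribution $F_{\rm rem}$ of a remainder to $F$ satisfies $0\le F_{\rm rem}\le F$ and $\|F_{\rm rem}\|_1\le e^{-k}$. Interpolation gives

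$$\|F_{\rm rem}\|_2\le e^{-k/3}\|F\|_4^{2/3}.$$

By Lemma 2, the remainders contribute at most $e^{-k/3+\chi\sqrt k}$ to (13). The regular pairs contribute at least $e^{-\chi}$.

Let $\pi$ place the Gaussian product measure of each regular pair at its value of $t$. This proves the assertion for $j\ge1$. The case $j=0$ follows directly from Lemma 1. □

### S1.6 Proof of Theorem 2

*Proof.* We prove a stronger statement. Let $0\le i\le d_0$ be an integer, and put $j=r-i$ and $d=d_0-i$. Suppose both matrices have between $k-2i$ and $k$ columns. For a rectangle $\mathcal R=\mathcal A\times\mathcal B$ with bounded sides and $\Lambda=\gamma(\mathcal A)\gamma(\mathcal B)$, we claim that

$$P_j(\mathcal R)\le\kappa_d\sqrt{P_{j-\Delta}(\mathcal R)P_{j+\Delta}(\mathcal R)}+e^{-Ld/8}\Lambda^{3/4},\qquad\kappa_d=2e^{6\lfloor d\rfloor\Delta^2/r}.\tag{17}$$

The theorem is the case $i=0$, because $\kappa_{d_0}\le2e^{3/2}<9$. We use induction on $\lfloor d\rfloor$.

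*Step 1: Removing concentrated parts.* We adapt the density-restoring partition of Göös et al. (2016; 2017). Start from $\mathcal A$. Suppose the current remainder $\mathcal A'$ has positive measure and is not $L$-spread. Choose an $a$-frame $w$ that violates the definition, and remove

$$\mathcal S=\mathcal A'\cap\{f(Xw)>e^{La}\gamma(\mathcal A')\},\qquad f(x)=\gamma(\mathcal A'\mid Xw=x).$$

Repeat, taking intersections at limit stages. Every removed set has positive measure, so the procedure ends after countably many steps. Its final remainder $\mathcal A^*$ is null or $L$-spread. Comparison with $\int_0^{\gamma(\mathcal A)}s^{-1/4}ds$ gives

$$\sum_{\mathcal S}\gamma(\mathcal S)\gamma(\mathcal A')^{-1/4}\le\tfrac43\gamma(\mathcal A)^{3/4}.\tag{18}$$

Partition $\mathcal B$ in the same way. Then $\mathcal R$ is the disjoint union of the rectangles $\mathcal S\times\mathcal B$, the corresponding rectangles $\mathcal A^*\times\mathcal S'$, and $\mathcal A^*\times\mathcal B^*$.

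By Cauchy–Schwarz, the geometric means for these rectangles sum to at most the geometric mean for $\mathcal R$. It suffices to bound the total error of each of the three groups by $e^{-Ld/8}\Lambda^{3/4}/3$.

*Step 2: The spread part.* If $\Lambda^*=\gamma(\mathcal A^*)\gamma(\mathcal B^*)\ge e^{-Lr}$, Proposition 2 and Cauchy–Schwarz give (17) with coefficient $5/3$ and no error. Otherwise, (G1) gives

$$P_j(\mathcal A^*\times\mathcal B^*)\le(\Lambda^*)^{7/8}\le e^{-Lr/8}\Lambda^{3/4}.$$

This is small enough because $d\le r/2$.

*Step 3: Revealing a concentrated frame.* Fix a removed set $\mathcal S$ with an $a$-frame $w$. Suppose first that $a\le d$. Then $d_0\ge1$, so $d_0\le r/4$ and $j-a-\Delta\ge r/4$.

Let $k_1$ be the number of columns of $X$. Under $P_l$, for $l\in\{j-\Delta,j,j+\Delta\}$, the matrix $\beta=w^\top TT^\top w$ has the matrix beta density (Muirhead, 1982, Section 3.3)

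$$b_l(\beta)=c_{a,k_1}\frac{\det(\beta)^{(l-a-1)/2}\det(I-\beta)^{(k_1-l-a-1)/2}}{\prod_{h=0}^{a-1}\Gamma\{(l-h)/2\}\,\Gamma\{(k_1-l-h)/2\}} .$$

In this step, $\Gamma$ denotes the gamma function. All its arguments are at least $\max(r/8,1/2)$, where $(\log\Gamma)''\le24/r$. The determinant factors are log-linear in $l$. Therefore

$$b_j(\beta)\le e^{6a\Delta^2/r}\sqrt{b_{j-\Delta}(\beta)\,b_{j+\Delta}(\beta)}.\tag{19}$$

Define frames $u=TT^\top w\beta^{-1/2}$ and $v=T^\top u$. Then

$$u=w\beta^{1/2}+w'(I-\beta)^{1/2}$$

for an $a$-frame $w'\perp w$. By orthogonal invariance, the law of $(w',v)$ given $\beta$ is uniform and does not depend on $l$. Given these variables, $T-uv^\top$ is a uniform partial isometry of rank $l-a$ between the orthogonal complements of $v$ and $(w,w')$.

Condition also on $Xw$, $Xw'$, and $Yv$. Let $\mathcal R'$ be the resulting section of $\mathcal S\times\mathcal B$. It is a rectangle with bounded sides, and we denote its Gaussian measure by $\Lambda'$. We obtain

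$$P_l(\mathcal S\times\mathcal B)=\int b_l(\beta)\,\mathbb E\{m(Xu,Yv)\,P_{l-a}(\mathcal R')\}\,d\beta.\tag{20}$$

The expectation uses uniform $(w',v)$ and independent standard Gaussian revealed columns. The function $m(x,\cdot)$ is the density of $N\{\rho x,(1-\rho^2)I\}$ with respect to $\gamma$.

Apply the induction hypothesis to $\mathcal R'$ in (20). By (19) and Cauchy–Schwarz, its main term contributes at most

$$\kappa_d\sqrt{P_{j-\Delta}(\mathcal S\times\mathcal B)\,P_{j+\Delta}(\mathcal S\times\mathcal B)} .$$

*Step 4: The error from one piece.* On a nonempty section, $\|Xu\|_F^2\le9na$. Gaussian integration then gives

$$\log\|m(Xu,\cdot)\|_4\le C\rho^2(na+\|Xu\|_F^2)\le C_1ka .$$

For fixed frames and fixed $Xw=x$, Hölder's inequality yields

$$\mathbb E\{m\,(\Lambda')^{3/4}\mid Xw=x\}\le e^{C_1ka}\{f(x)\gamma(\mathcal B)\}^{3/4}.$$

Only values with $f(x)>e^{La}\gamma(\mathcal A')$ occur. Integrating over them bounds the error for this piece by

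$$e^{-L(d-a)/8}\,e^{C_1ka-La/4}\,\gamma(\mathcal B)^{3/4}\,\gamma(\mathcal S)\,\gamma(\mathcal A')^{-1/4}.\tag{21}$$

Now suppose $a>d$. Fix $T$, let $v$ be a frame spanning the columns of $T^\top w$, and set $u=Tv$. These frames have at most $a$ columns. Condition on $X$ restricted to the span of $(w,u)$ and on $Yv$.

By (G1), the remaining section has probability at most $(\Lambda')^{3/4}$. Since $e^{-L(d-a)/8}\ge1$, the same calculation bounds all of $P_j(\mathcal S\times\mathcal B)$ by (21). This case uses no induction hypothesis and is the only case when $d<1$.

*Step 5: Summation.* For large $K$, we have $e^{(C_1k-L/8)a}\le1/4$. By (18), the errors in (21) sum to at most $e^{-Ld/8}\Lambda^{3/4}/3$. Interchanging the parties gives the same bound for the second group. This proves (17). □

### S1.7 Proofs of the communication results

*Proof of Theorem 1 and Corollaries 1 and 2.* We derive a lower bound for the Gaussian pair, embed that pair in each problem, and then give a protocol. Take $\alpha=\alpha_0/2$.

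*Step 1: From rectangles to protocols.* Let $r_0=\lfloor r/2\rfloor$. A constant number of repetitions on the same data, followed by a median, reduces the error of a worst-case protocol to $1/100$. Accept when its answer differs from $r_0$ by less than $\Delta$.

For fixed randomness, a $b$-bit protocol has at most $2^b$ accepting rectangles. Restrict their sides to be bounded, which loses probability $o(1)$. Apply Theorem 2 with rank $r_0$ and step $2\Delta$, sum over the rectangles, and average over the randomness. Cauchy–Schwarz gives

$$P_{r_0}({\rm accept})-o(1)\le9\sqrt{P_{r_0-2\Delta}({\rm accept})P_{r_0+2\Delta}({\rm accept})}+2^be^{-Ld_0/8},$$

where $d_0=\max\{1/2,r_0/(16\Delta^2)\}$. If the error under each of the three laws is at most $1/100+o(1)$, the last term is at least $1/2$. Hence

$$b\ge ck(1+r/\Delta^2).\tag{22}$$

For Corollary 2, the model with $B^\star=\rho T$ is exactly (1). To reduce its error, use a fixed number $h$ of independent samples with the same $B^\star$ and take the median. Together they form one Gaussian pair with $hn$ rows.

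The proofs above use only that $\rho^2n/k$ is bounded by a constant independent of $K$. Choose $K$ large enough to cover both $n$ and $hn$ rows. Then (22) proves Corollary 2.

*Step 2: Embedding in regression.* Choose the largest $k$ with $n\le p$, so that $cp\le k\le\lfloor p/2\rfloor$. Let $X_1$ consist of the first $\lfloor p/2\rfloor$ rows of $\sqrt pI_p$, and let $X_2$ contain the rest. Form $Y_1$ and $Y_2$ by padding $\sqrt{p/n}\,X^\top$ and $\sqrt{p/n}\,Y^\top$ with zeros.

Then $\widehat\Sigma=I$. The squared nonzero singular values of $\widehat Z$ are the nonzero eigenvalues of $[X\;Y]^\top[X\;Y]/n$. Under $P_j$, with probability $1-o(1)$, exactly $j$ of them lie in $[1+7\rho/8,1+9\rho/8]$. All the others are at most $1+\rho/8$.

Thus Condition 1 holds with $\lambda^2=1+\rho/2$ and $g_0=\rho/8$, and $\widehat r=j$. Equation (22) gives the lower bound in Theorem 1.

For Corollary 1, pad $A_1=XX^\top/(2n)$ and $A_2=YY^\top/(2n)$ with zeros. Take $c_2=(1+\rho/4)/2$ and $c_1=(1+3\rho/4)/2$.

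*Step 3: A matching protocol.* The matrix $A=\widehat Z^\top\widehat\Sigma^{-1}\widehat Z/\lambda^2$ has spectrum in $[0,4\kappa^3]$, with a fixed gap around one. As in Zhang et al. (2015), choose a polynomial $q$ of degree $O_{\kappa,g}(\log p)$ that is within $p^{-2}$ of $\mathbf 1\{x>1\}$ on the two remaining intervals.

For a standard Gaussian vector $\xi$, the statistic $\|q(A)\xi\|_2^2$ has mean $\widehat r+o(1)$ and variance at most $3(r+1)$. Average $C(1+r/\Delta^2)$ independent copies and round. Chebyshev's inequality gives the required accuracy.

Each product with $A$ needs one product with each of $\widehat Z$ and $\widehat Z^\top$, and $O_{\kappa,g}(\log p)$ gradient steps to apply $\widehat\Sigma^{-1}$ to inverse-polynomial accuracy. The polynomial coefficients and error amplification are at most $p^{O_{\kappa,g}(1)}$. Thus $O_{\kappa,g}(\log p)$ bits per coordinate suffice, which proves the upper bound. □

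*Proof of Proposition 1.* Each $A_s\preceq A_1+A_2$ has at most $r$ eigenvalues above one. Delete its other eigenvalues to obtain $A_s'$. Then

$$0\preceq(A_1+A_2)-(A_1'+A_2')\preceq2I .$$

The truncated sum has rank at most $2r$. The required number of its eigenvalues are at least two, and the rest are at most one.

Let $S$ be a shared, normalized Gaussian matrix with $Cr$ rows. With probability at least $0.9$, it preserves squared norms on the range of this sum within factors $1\pm0.1$. The nonzero eigenvalues of $S(A_1'+A_2')S^\top$ are then preserved within the same factors.

One party sends $SA_1'S^\top$ to entrywise accuracy $c/r$. The other adds $SA_2'S^\top$ and counts the eigenvalues above $3/2$. □
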